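# Heterogeneous Multi-player Multi-armed Bandits Beyond Means: General Rewards and the Price of Ties

Claude

*Autonomous unpublished manuscript*

**Abstract.** In heterogeneous multi-player multi-armed bandits (MP-MAB), decentralized players can attain logarithmic regret for a nonlinear system reward, even with several optimal matchings, provided that the expected reward depends only on the arm means (Shi et al., 2021). For unrestricted distributions, this proviso already fails for the minimum of the players' outcomes. We study independent players with arbitrary distributions and an arbitrary Lipschitz reward. We propose QUEST – *QUadrature Exchange and Successive eliminaTion* – whose regret is a centralized term plus a communication term governed by a Kolmogorov width of the reward. Its regret is always $\tilde O(\sqrt T)$, and it is $O(\log T)$ when the optimal matching is unique. With ties, the communication term can be polynomial in $T$. We prove that this term is optimal up to logarithmic factors for every monotone two-player reward, and for the standard nonlinear rewards with any number of players. For the minimal reward it equals $\tilde\Theta(T^{1/5})$: every decentralized algorithm with $\tilde O(\sqrt T)$ worst-case regret has regret exponent at least $1/5$ on some fixed instance, where a centralized learner pays only $O(\log T)$.

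## 1 Introduction

In MP-MAB, several players share a set of arms and interact only through collisions. Boursier and Perchet (2019) showed that deliberate collisions can carry messages, and that this brings decentralized regret close to centralized regret. The BEACON algorithm of Shi et al. (2021) extends the approach to heterogeneous players, nonlinear system rewards and multiple optimal matchings, with a logarithmic cost of communication.

BEACON communicates one number per arm, its mean. It therefore assumes that the means determine the expected system reward. Consider, however, the minimum of two independent outcomes with mean $1/2$. Its expectation is $1/2$ if they are constant and $1/4$ if they are Bernoulli. Centralized algorithms handle such rewards with no assumption on the means (Chen et al., 2016). Two questions arise for decentralized players.

- Can they keep up with a centralized learner when whole distributions matter?
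- If there is a price, which property of the reward function determines it?

This paper makes the following contributions.

- We propose QUEST, in which players exchange short randomized quadrature rules. For every Lipschitz reward, monotone or not, it has $\tilde O(\sqrt T)$ regret, and $O(\log T)$ regret when the optimum is unique.
- We define a quantity $D_g(\varepsilon)$ from the reward function $g$ alone. For fixed numbers of players and arms, QUEST has regret $O(\log T/\Delta_{\min})+\tilde O(D_g(T^{-1/2}))$ on every instance.
- We prove that the second term cannot be improved by more than logarithmic factors when there are more arms than players. This holds for every monotone two-player reward and for a class of $M$-player rewards that includes the minimal and top-$L$ rewards. The bound applies to all decentralized algorithms, including those that signal through timing.
- We compute the price. It is $\tilde\Theta(T^{1/5})$ for the minimal and top-$L$ rewards, and every exponent in $(0,1/4)$ occurs for some monotone Lipschitz reward.

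## 2 Problem Formulation

There are $M\ge2$ players, $K\ge M$ arms and a horizon $T\ge2$. The players know these numbers and have distinct indices. A standard initialization supplies $M$ and the indices (Wang et al., 2020), and granting them only strengthens the lower bounds.

**Individual Outcomes.** At time $t$, player $m$ pulls arm $s_m(t)$. The utility $X_{k,m}(t)$ has an arbitrary unknown law $\phi_{k,m}$ on $[0,1]$. Utilities are independent across players and across time. The outcome $O_m(t)$ is $X_{s_m(t),m}(t)$ if player $m$ is alone on her arm, and $0$ otherwise.

**System Rewards.** The system earns $g(O_1(t),\dots,O_M(t))$. The function $g:[0,1]^M\to[0,1]$ is known and satisfies $|g(x)-g(x')|\le B\|x-x'\|_\infty$ for some $B\ge1$. We call $g$ *monotone* if it is nondecreasing in each coordinate.

We write $g(p_1,\dots,p_M)$ for the integral of $g$ against $p_1\otimes\dots\otimes p_M$. A *matching* $S=(s_1,\dots,s_M)$ is a collision-free assignment, and its value is $V_S=g(\phi_{s_1,1},\dots,\phi_{s_M,M})$.

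**Feedback Model.** Each player sees only her own outcome and whether she collided.

**Regret Definition.** With $V_*=\max_S V_S$,
$$R(T)=TV_*-\mathbb E\sum_{t=1}^T g(O_1(t),\dots,O_M(t)).$$
For monotone $g$, no assignment with collisions has value above $V_*$. Let $\Delta_{\min}$ be the smallest *positive* gap $V_*-V_S$, or $\infty$ if there is none. An instance is *tied* if it has several optimal matchings. A tie does not make $\Delta_{\min}$ small. The notation $\tilde O$ hides logarithmic factors.

## 3 The QUEST Algorithm

### 3.1 Algorithm Structure and Key Ideas

QUEST runs in epochs, each with an exploration phase and a communication phase. The difficulty is to evaluate a matching to accuracy $\varepsilon$ when each of its $M$ distributions is known to a different player. Sending the samples would take about $\varepsilon^{-2}$ steps.

Two ideas reduce this cost. First, each player replaces her empirical distribution by a random one with few atoms, which integrates a well-chosen subspace of functions exactly. Second, after seeing the others' summaries, she corrects the first-order error of her own. For two parties, this correction is the debiasing step of Gopalan et al. (2025).

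The subspace is chosen as follows. Let $\mathcal F_m$ be the family of functions of $x_m$ obtained from $g$ by fixing all other coordinates.

**Definition 1.** For a bounded family $\mathcal F$ of functions on $[0,1]$, let
$$w_d(\mathcal F)=\sup_p\ \min_U\ \sup_{f\in\mathcal F}\ \operatorname{dist}_p(f,U).$$
Here $p$ ranges over finitely supported probability measures, $\operatorname{dist}_p$ is distance in $L^2(p)$, and $U$ ranges over subspaces of dimension at most $d$ that contain the constants. Define
$$D(\mathcal F,\varepsilon)=\min\{d\ge1: w_d(\mathcal F)\le\varepsilon d\},\qquad D_g(\varepsilon)=\max_m D(\mathcal F_m,\varepsilon).$$
Define $\bar D_g(\varepsilon)$ in the same way, with $\varepsilon\sqrt d$ in place of $\varepsilon d$.

Up to logarithmic factors, a summary needs $D_g$ atoms with the correction and $\bar D_g$ atoms without it. For $\mathcal F\subseteq\mathcal F_m$, the width is nonincreasing in $d$ and $w_1\le1/2$. Step functions give $w_d\le B/d$. Hence, for $\lambda\ge1$,
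$$D_g(\varepsilon)\le\big\lceil\sqrt{B/\varepsilon}\big\rceil,\qquad D_g(\varepsilon)\le\bar D_g(\varepsilon)\le\big\lceil(B/\varepsilon)^{2/3}\big\rceil,\qquad D(\mathcal F,\varepsilon/\lambda)\le2\lambda D(\mathcal F,\varepsilon).\tag{1}$$

### 3.2 Batched Exploration

Let $\ell=\lceil\ln(3K^MT^2)\rceil$ and $\varepsilon_r=2^{-r}$. All players maintain the same set $\mathcal A_r$ of surviving matchings. In epoch $r$ they go through the pairs $(k,m)$ used by some matching in $\mathcal A_r$. For each pair, they play the first such matching for $n_r=8\ell/\varepsilon_r^2$ steps.

Player $m$ rounds her outcomes from this batch down to multiples of $1/\lceil4B/\varepsilon_r\rceil$. Their empirical distribution is denoted by $P_{k,m}$.

### 3.3 Implicit Communication by Quadrature

**Lemma 1 (Randomized quadrature).** Let $p$ be a probability measure on a set of $N\ge2$ points. Let $U$ be a space of functions of dimension at most $d$ containing the constants, and let $s\ge1$. There is a random probability measure $\nu\ll p$, with at most $d+\lceil3s\ln N\rceil$ atoms, such that $\mathbb E\nu=p$ and, for every $f$,
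$$\mathbb E(\nu f-pf)^2\le \operatorname{dist}_p(f,U)^2/s .$$

Fix a matching $S$. Write $P_m=P_{s_m,m}$, and let $\nu_m$ be its summary from Lemma 1. The one-round and two-round estimates of $g(P_1,\dots,P_M)$ are
$$Y_1=g(\nu_1,\dots,\nu_M),\qquad Y_2=\sum_{m=1}^M g(P_m,\nu_{-m})-(M-1)Y_1 .$$
Once the summaries are public, player $m$ can compute the $m$-th summand of $Y_2$.

> **Algorithm 1: QUEST.** Start with $\mathcal A_1$ equal to the set of all matchings. For $r=1,2,\dots$:
>
> 1. If $|\mathcal A_r|=1$, play that matching until the horizon. Otherwise explore as in Section 3.2.
> 2. If $D_g(\varepsilon_r)+K^M\le\bar D_g(\varepsilon_r)$, use two rounds with $d=D_g(\varepsilon_r)$. Otherwise use one round with $d=\bar D_g(\varepsilon_r)$.
> 3. Repeat independently $2\ell+1$ times:
>    - For each explored $(k,m)$, player $m$ takes a minimizing $U$ in Definition 1 for $\mathcal F_m$ and $p=P_{k,m}$. She draws a summary from Lemma 1 with $s=256Md$ and broadcasts it.
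>    - With one round, everyone computes $Y_1$ for each $S\in\mathcal A_r$.
>    - With two rounds, each player broadcasts her summand for each $S\in\mathcal A_r$, and everyone computes $Y_2$.
> 4. Let $\hat V_S$ be the median estimate. Keep in $\mathcal A_{r+1}$ those $S\in\mathcal A_r$ with $\hat V_S\ge\max_{S'\in\mathcal A_r}\hat V_{S'}-2\varepsilon_r$.

During communication, player $m$ rests on arm $m$. A sender transmits a $1$ by pulling the receiver's arm and a $0$ by staying on her own. Broadcasting one bit thus takes $M-1$ steps.

Before transmission, each summary is rounded to a probability measure with dyadic weights within $\ell_1$ distance $\varepsilon_r/(16M^2)$. Each summand is rounded to within $\varepsilon_r/(8M)$. Messages are padded to publicly known lengths, so the players stay synchronized.

## 4 Theoretical Analysis

Let $\varepsilon_*=\max\{T^{-1/2},\Delta_{\min}/8\}$ if the optimal matching is unique, and $\varepsilon_*=T^{-1/2}$ otherwise.

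**Theorem 1.** On every instance, the regret of QUEST satisfies
$$R(T)\le1+\min\Big\{\frac{1024MK\ell}{\Delta_{\min}},\,64\sqrt{MK\ell T}\Big\}+O\Big(M^3K\ell\,\ln^3\frac{2MB}{\varepsilon_*}\cdot\min\big\{D_g(\varepsilon_*)+K^M,\ \bar D_g(\varepsilon_*)\big\}\Big).$$

The last term is the communication regret. The other terms are all that a centralized version of the algorithm would pay. Since $\ell=O(M\log K+\log T)$, Eqn. (1) gives the following.

**Corollary 1.** For every Lipschitz reward,
$$R(T)=\tilde O\big(M\sqrt{KT}+M^4KB^{2/3}T^{1/3}\big).$$
On every fixed instance with a unique optimal matching, $R(T)=O(\log T)$.

**Remarks.** The leading term has the same order, up to logarithms, as the bound of Chen et al. (2016) for centralized learning with monotone rewards. On a tied instance, QUEST keeps comparing the optimal matchings at ever finer accuracy. A centralized learner does this for free. The next section shows that decentralized players have to pay for it.

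## 5 The Price of Ties

### 5.1 Matching Lower Bounds

A *line family* of $g$ is obtained by choosing two players $m\ne m'$ and fixing the outcomes of the rest. It consists of the resulting functions of $x_m$, indexed by $x_{m'}\in[0,1]$.

The lower bounds allow shared randomness and unlimited computation. Their constants may depend on $g$, $M$, $K$ and the line family, but not on $T$, $\varepsilon$ or the algorithm.

**Theorem 2.** Let $g$ be monotone, let $K>M$, and let $\mathcal F$ be a line family of $g$. There are constants $c,\Delta_0\in(0,1)$ such that, whenever $D(\mathcal F,\varepsilon)>1/c$, every decentralized algorithm satisfies at least one of the following:

- **(a)** $R(T)\ge c\,D(\mathcal F,\varepsilon)/\ln T$ on some tied instance with $\Delta_{\min}\ge\Delta_0$;
- **(b)** $R(T)\ge c\,\varepsilon T$ on some instance with $\Delta_{\min}\ge c\,\varepsilon$.

Call $g$ *pair-dominated* if it has finitely many line families $\mathcal F^j$ with $\max_jD(\mathcal F^j,\varepsilon)=\Omega(D_g(\varepsilon))$ uniformly in $\varepsilon$. Every two-player reward is pair-dominated, because $\mathcal F_1$ and $\mathcal F_2$ are then line families. Define
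$$\gamma(g)=\limsup_{T\to\infty}\frac{\ln D_g(T^{-1/2})}{\ln T}\in[0,1/4].$$

**Theorem 3.** Let $g$ be monotone and pair-dominated, and let $K>M$.

1. Suppose a decentralized algorithm satisfies $R(T)\le A/\Delta_{\min}+F$ on all instances, where $A\ge1$ and $F\ge0$ may depend on $T$. Then
$$A+F=\Omega\Big(\frac{D_g(T^{-1/2})}{\sqrt A\,\ln T}\Big).$$
2. Suppose $\gamma(g)>0$, and consider any decentralized algorithms, one for each horizon, with worst-case regret at most $T^{1/2+o(1)}$. There is a single tied instance on which
$$\limsup_{T\to\infty}\frac{\ln R(T)}{\ln T}\ge\gamma(g).$$

QUEST matches both statements. For fixed $M$ and $K$, it has $A=O(\log T)$ and $F=\tilde O(D_g(T^{-1/2}))$. Its regret is therefore at most $T^{\gamma(g)+o(1)}$ on every fixed instance.

### 5.2 Examples of Reward Functions

**Proposition 1.** The entries of Table 1 hold, with each reward rescaled to $[0,1]$. The rewards in the last four rows are monotone and pair-dominated.

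**Table 1: The additive price of ties, for fixed $M$ and $K>M$.**

| Reward function | $D_g(\varepsilon)$ | Price |
|---|---|---|
| Additive, including linear and proportional fairness | $\le2$ | $\tilde O(1)$ |
| Sum rate $\ln(1+\sum_m x_m)$ | $O(\log(1/\varepsilon))$ | $\tilde O(1)$ |
| Minimal $\min_m x_m$ | $\Theta(\varepsilon^{-2/5})$ | $\tilde\Theta(T^{1/5})$ |
| Top-$L$ (sum of the $L<M$ largest outcomes) | $\Theta(\varepsilon^{-2/5})$ | $\tilde\Theta(T^{1/5})$ |
| Capped sum $\min\{\sum_m x_m,C\}$, integer $1\le C<M$ | $\Theta(\varepsilon^{-2/5})$ | $\tilde\Theta(T^{1/5})$ |
| Two-player reward $g_\beta$ of Appendix D, $\beta>1$ | $\Theta(\varepsilon^{-1/(\beta+1)})$ | $\tilde\Theta(T^{1/(2\beta+2)})$ |

For the minimal reward, Theorem 2 has a further consequence. An algorithm whose regret is uniformly polylogarithmic over instances with $\Delta_{\min}\ge\Delta_0$ must have worst-case regret at least $T/\operatorname{polylog}(T)$.

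## 6 Discussions

The results give the following picture for independent players and Lipschitz rewards.

- **No price in the worst-case rate.** The $\sqrt T$ rate needs neither monotonicity nor dependence on the means alone.
- **A polynomial price with ties.** BEACON's logarithmic guarantee with multiple optimal matchings does not extend to arbitrary distributions, even for the minimal reward.
- **One governing quantity.** The same width yields both the summaries and the hard instances.

Several limitations remain. For $M\ge3$, we do not determine the price of rewards that are not pair-dominated. The bounds match for fixed $M$ and $K$; with polynomial dependence on $M$, Theorem 1 gives only $T^{1/4}$ for the minimal reward. The hard ties are constructed, and we make no claim about ties that come from a known symmetry. Independence is an assumption that BEACON does not need when the means determine the reward. Finally, QUEST enumerates matchings and optimizes over subspaces, so it is not computationally efficient, and we report no experiments.

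## 7 Related Works

**Decentralized MP-MAB.** Implicit communication yields near-centralized regret for homogeneous players (Boursier and Perchet, 2019; Wang et al., 2020). Heterogeneous players with linear rewards are studied by Bistritz and Leshem (2018) and Boursier et al. (2020). Our model and several of our examples come from Shi et al. (2021). Eliminating matchings in epochs follows Boursier et al. (2020).

**Combinatorial MAB.** Chen et al. (2016) treat monotone rewards that depend on whole independent distributions. Later work considers adaptive probing (Agarwal et al., 2024), rare oracle calls (Kim et al., 2025) and non-monotone problems (Harada et al., 2026). All of these have a single learner.

**Distributed estimation.** The closest technical work is Gopalan et al. (2025), on the two-party communication needed to estimate an expectation under a product distribution. They introduce debiasing and embed the Gap-Hamming problem through singular vectors. They obtain tight rates for specific functions, including $\varepsilon^{-2/5}$ for $|x-y|$, which is equivalent to the two-party minimum. That estimation exponent is theirs. We add a single quantity that gives matching bounds for every monotone two-player reward, an $M$-player protocol, and lower bounds on regret at exact ties.

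Exact ties require the anti-concentration theorem of Rao and Yehudayoff (2022). The walk in Lemma 1 draws on constrained random walks for rounding (Lovett and Meka, 2015; Bansal, 2019) and on positively weighted quadrature (Hayakawa et al., 2022).

## 8 Conclusion

Independent decentralized players can learn any Lipschitz system reward at the $\sqrt T$ rate, and at the logarithmic rate when the optimum is unique. When matchings are tied, they must communicate enough to rule out a small gap. For monotone pair-dominated rewards, the resulting price is $D_g(T^{-1/2})$ up to logarithmic factors.

## Appendix A Proof for Theorem 1

We first establish the accuracy of the estimates, and then bound the communication and exploration regrets.

### A.1 Proof for Lemma 1

**Step I: The walk.** Start from $\nu_0=p$, and stop as soon as there are at most $d+\lceil3s\ln N\rceil$ atoms. Otherwise, take an orthonormal basis $u_1,\dots,u_{d_j}$ of the orthogonal complement of $U+\operatorname{span}\{\ln\nu_j\}$ in $L^2(\nu_j)$. Here $\ln\nu_j$ is the logarithm of the mass function on its support. Counting dimensions gives $d_j\ge3s\ln N$.

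Let $\theta_j=1/\max_i\|u_i\|_\infty$. Draw an index $i$ and a sign $\sigma$ uniformly, and set
$$\nu_{j+1}=(1+\sigma\theta_ju_i)\,\nu_j .$$
This is a martingale of probability measures that preserves the integral of every function in $U$. Each step removes an atom with probability at least $1/(2N)$. The walk therefore stops almost surely, at a measure $\nu$ with $\mathbb E\nu=p$. Put $\theta_j=0$ after it stops.

**Step II: Total step size.** Let $H$ denote entropy and let $z=\sigma\theta_ju_i$. Then $|z|\le1$, $\nu_j(z)=\nu_j(z\ln\nu_j)=0$, and $\nu_j(z^2)=\theta_j^2$. Since $(1+z)\ln(1+z)\ge z+z^2/3$ on $[-1,1]$,
$$H(\nu_{j+1})=H(\nu_j)-\nu_j\big((1+z)\ln(1+z)\big)\le H(\nu_j)-\theta_j^2/3 .$$
Hence $\sum_j\theta_j^2\le3\ln N$ on every path.

**Step III: Variance.** Let $h$ be $f$ minus its $L^2(p)$ projection on $U$, so that $\nu f-pf=\nu h-ph$. Write $\mathbb E_j$ for expectation given the first $j$ steps. Before stopping, Bessel's inequality gives
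$$\mathbb E_j(\nu_{j+1}h-\nu_jh)^2=\frac{\theta_j^2}{d_j}\sum_i\langle u_i,h\rangle_{\nu_j}^2\le\frac{\theta_j^2\,\nu_j(h^2)}{3s\ln N}.$$
The number $\theta_j$ is determined by the first $j$ steps, and $\nu_j(h^2)=\mathbb E_j\,\nu(h^2)$. Summing the orthogonal increments,
$$\mathbb E(\nu h-ph)^2\le\frac{\mathbb E\big[\nu(h^2)\sum_j\theta_j^2\big]}{3s\ln N}\le\frac{p(h^2)}s.\qquad\blacksquare$$

### A.2 Accuracy of the Estimates

**Lemma 2.** Let $w=\max_mw_d(\mathcal F_m)$ and $s\ge4$. Condition on $P=(P_1,\dots,P_M)$. Before messages are rounded,
$$\mathbb E(Y_1-g(P))^2\le Mw^2/s,\qquad \mathbb E(Y_2-g(P))^2\le Mw^2/s^2 .$$

*Proof.* For $J\subseteq[M]$, let $Z_J$ be the integral of $g$ against $\nu_m-P_m$ for $m\in J$ and against $P_m$ for $m\notin J$. Then $Z_\emptyset=g(P)$, and multilinearity gives
$$Y_1=\sum_JZ_J,\qquad Y_2=\sum_J(1-|J|)Z_J .$$
The summaries are independent and unbiased, so the $Z_J$ are orthogonal.

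On $L^2(P_m)$, let $E_m$ project onto the constants. Let $Q_m$ project onto the orthogonal complement of player $m$'s subspace. By Lemma 1, the covariance operator of $d\nu_m/dP_m$ is at most $Q_m/s$. Tensor products preserve inequalities between positive semidefinite operators, so
$$\mathbb EZ_J^2\le s^{-|J|}\|\Pi_Jg\|^2,\qquad \Pi_J=\prod_{m\in J}Q_m\prod_{m\notin J}E_m,$$
with the norm taken in $L^2(\otimes_mP_m)$.

Since $Q_mE_m=0$, the projections $\Pi_J$ are mutually orthogonal. Thus $\sum_{J\ni m}\|\Pi_Jg\|^2\le\|Q_mg\|^2\le w^2$, and therefore $\sum_{J\ne\emptyset}\|\Pi_Jg\|^2\le Mw^2$. This gives the first bound. The second follows because singletons cancel in $Y_2$ and $(j-1)^2s^{-j}\le s^{-2}$ for $j\ge2$. ∎

**Lemma 3.** With probability at least $1-1/T$, every completed epoch $r$ has $|\hat V_S-V_S|\le\varepsilon_r$ for all $S\in\mathcal A_r$.

*Proof.* Condition on the history before epoch $r$ and fix $S\in\mathcal A_r$. There are four sources of error.

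1. Rounding the outcomes changes $V_S$ by at most $\varepsilon_r/4$.
2. The statistic $g(P)$ is an average, over cyclic shifts of the $M$ samples, of means of $n_r$ i.i.d. variables in $[0,1]$. By convexity, Hoeffding's bound on the moment generating function applies to it (Hoeffding, 1963). It deviates from its mean by more than $\varepsilon_r/4$ with probability at most $2e^{-n_r\varepsilon_r^2/8}=2e^{-\ell}$.
3. By Lemma 2 and the choice of $d$ and $s$, each unrounded estimate has mean squared error at most $\varepsilon_r^2/256$. It errs by more than $\varepsilon_r/4$ with probability at most $1/16$. A majority of the repetitions do so with probability at most $2^{2\ell+1}16^{-(\ell+1)}\le e^{-\ell}$.
4. Rounding the messages changes each estimate by at most $2M^2\cdot\frac{\varepsilon_r}{16M^2}+M\cdot\frac{\varepsilon_r}{8M}=\varepsilon_r/4$.

A union bound over at most $K^M$ matchings and $T$ epochs completes the proof. ∎

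Each step costs at most $1$, so the complement of this event contributes at most $1$ to the regret. On the event, all optimal matchings survive, and every matching in $\mathcal A_r$ has gap at most $8\varepsilon_r$. We work on the event from now on.

### A.3 Communication Regret

If communication starts in epoch $r$, then $n_r\le T$, so $\varepsilon_r\ge T^{-1/2}$. If the optimum is unique, some suboptimal matching must still survive, so also $\varepsilon_r\ge\Delta_{\min}/8$. Thus $\varepsilon_r\ge\varepsilon_*$.

Let $\Lambda=\ln(2MB/\varepsilon_*)$. There are $O(\Lambda)$ communicating epochs. A summary has $O(Md\Lambda)$ atoms, and by Eqn. (1) each atom takes $O(\Lambda)$ bits.

An epoch broadcasts at most $MK(2\ell+1)$ summaries, which takes $O(M^3K\ell d\Lambda^2)$ steps. A second round takes $O(M^2\ell K^M\Lambda)$ more. Since $D_g$ and $\bar D_g$ are nonincreasing, the choice in line 2 of Algorithm 1 gives the last term of Theorem 1.

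### A.4 Exploration Regret

Epoch $r$ explores for at most $MKn_r$ steps, at a total cost of at most $64MK\ell/\varepsilon_r$. The cost is zero once $8\varepsilon_r<\Delta_{\min}$. Summing the geometric series gives $1024MK\ell/\Delta_{\min}$.

Alternatively, fix $\delta>0$. Epochs with $\varepsilon_r\ge\delta$ cost at most $128MK\ell/\delta$, and all later exploration costs at most $8\delta T$. Taking $\delta=4\sqrt{MK\ell/T}$ gives $64\sqrt{MK\ell T}$. A sole surviving matching is optimal and costs nothing. This proves Theorem 1. ∎

## Appendix B Proof for Theorem 2

Relabel the players so that $\mathcal F=\{G(\cdot,y):y\in[0,1]\}$, where $G(x,y)=g(x,y,z_3,\dots,z_M)$. We may assume that $G$ depends on both variables. Otherwise $D(\mathcal F,\varepsilon)\le2$, and the theorem is vacuous for $c<1/2$.

### B.1 A Family of Instances

A triple of laws $(p_1,p_2,q)$ defines an instance as follows.

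- Player 1 has laws $p_1$ and $p_2$ on arms 1 and 2.
- Player 2 has law $q$ on arm 3.
- Each player $m\ge3$ has the constant utility $z_m$ on arm $m+1$.
- All other utilities are $0$.

Put $\Gamma=G(p_1-p_2,q)$. Let $\mathcal T^\circ$ be the set of triples with $\Gamma=0$ in which each law dominates $\rho\,\mathrm{Leb}$ for some $\rho>1/2$. Here $\mathrm{Leb}$ is the uniform law on $[0,1]$.

**Theorem 4 (Complete version of Theorem 2).** There is $\Delta_0>0$ such that, for every triple in $\mathcal T^\circ$ and every sufficiently small $\eta>0$, Theorem 2 holds for some $c>0$ with the following addition. The instance in (a) lies in $\mathcal T^\circ$, and each of its three laws is within total variation distance $\eta$ of the given one.

Theorem 2 follows by taking $p_1=p_2=q=\mathrm{Leb}$.

We first record the gaps. For $Z\subseteq[M]$, let $G_Z$ be $G$ with the outcomes of the players in $Z$ set to zero. The function $G-G_Z$ is continuous and nonnegative. Let $\Delta_0$ be the least positive value of $\frac14\iint(G-G_Z)\,dx\,dy$ over all $Z$.

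Suppose all three laws dominate $\mathrm{Leb}/2$. Every assignment, with or without collisions, has value $G_Z(p_i,q)$ for some $i\in\{1,2\}$. Here $Z$ is the set of players who collide or leave their listed arms. This value either equals $G(p_i,q)$ or is smaller by at least $\Delta_0$. The latter holds whenever $Z$ contains player 1 or 2. Consequently:

- **(F1)** If $\Gamma=0$, the instance is tied and $\Delta_{\min}\ge\Delta_0$. Otherwise $\Delta_{\min}\ge\min\{|\Gamma|,\Delta_0\}$.
- **(F2)** Call a step *quiet* if player 2 is alone on arm 3, and *loud* otherwise. A loud step has gap at least $\Delta_0$.
- **(F3)** A step has gap at least $\min\{|\Gamma|,\Delta_0\}$ if $\Gamma>0$ and $s_1\ne1$, or if $\Gamma<0$ and $s_1=1$.

### B.2 Exact Ties Are Hard to Recognize

We use the following theorem of Rao and Yehudayoff (2022). There is an absolute constant $C_0$ with this property. If $\mathcal X,\mathcal Y\subseteq\{\pm1\}^n$ satisfy $|\mathcal X||\mathcal Y|\ge2^{1.01n}$, and $a\in\mathcal X$ and $b\in\mathcal Y$ are independent and uniform, then for every integer $v$,
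$$\big|\mathbb P(\langle a,b\rangle=v)-\mathbb P(\langle a,b\rangle=v+4)\big|\le C_0/n.\tag{2}$$

Let $\mu_v$ be the uniform distribution on pairs $(a,b)\in\{\pm1\}^n\times\{\pm1\}^n$ with $\langle a,b\rangle=v$. A *rectangle* is a product set of such pairs of vectors.

**Lemma 4.** There are absolute constants $c_0,n_0>0$ with the following property. Let $n\ge n_0$ and $v$ be multiples of 4 with $|v|\le c_0\sqrt n$. If $E$ is a disjoint union of at most $2^{n/2}$ rectangles, then $\mu_v(E)\ge\mu_0(E)-1/8$.

*Proof.* Let $\pi_v$ be the probability that two uniform vectors have inner product $v$. Then $\pi_v\le\pi_0$ and $\pi_0\ge1/\sqrt{2n}$. The rectangles of size below $2^{1.01n}$ have total uniform measure at most $2^{-0.49n}$. Applying Eqn. (2) $|v|/4$ times in each remaining rectangle gives
$$\pi_0\mu_0(E)-\pi_v\mu_v(E)\le\frac{C_0|v|}{4n}+2^{-0.49n}.$$
Divide by $\pi_0$, and choose $c_0$ small and $n_0$ large. ∎

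### B.3 Proof for Theorem 4

Fix $(p_1,p_2,q)\in\mathcal T^\circ$. Take $\eta$ small enough that $(1-\eta)\rho>1/2$.

The continuous function $h(y)=G(p_1-p_2,y)$ satisfies $q(h)=0$, and $q$ has full support. So $h$ either vanishes identically or takes both signs. In both cases there are points $y^+,y^-$ and a constant $\theta\in(0,1)$ with the following property. For every law $\xi$, some law $\xi'$ on $\{y^+,y^-\}$ satisfies
$$\big(\theta\xi+(1-\theta)\xi'\big)(h)=0.\tag{3}$$
Let $W=\operatorname{span}\{1,\ G(\cdot,q),\ G(\cdot,y^+),\ G(\cdot,y^-)\}$.

**Step I: From width to a dual system.** Let $d=D(\mathcal F,\varepsilon)-1$ and $\tau=\varepsilon d$. Let $n$ be the largest multiple of 4 with $2n+3\le d$. By taking $c$ small, we may assume that $n$ exceeds any fixed constant, that $n\ge D(\mathcal F,\varepsilon)/3$, and that $\varepsilon<1$.

We have $w_d(\mathcal F)>\tau$. So for some finitely supported $p$, every subspace of dimension at most $d$ containing the constants is at $L^2(p)$ distance more than $\tau$ from some $G(\cdot,y)$.

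Choose $2n$ points $y_{j,\sigma}$, for $j\in[n]$ and $\sigma=\pm1$, that maximize the volume spanned by the projections of $G(\cdot,y_{j,\sigma})$ on $W^\perp$. The maximum exists by compactness. It is positive, since points can be added one at a time at distance more than $\tau$ from the current span.

The span of $W$ and any $2n-1$ chosen functions has dimension at most $2n+3\le d$. By maximality, the remaining chosen function is a farthest member of $\mathcal F$ from this span, so its distance exceeds $\tau$. The vectors $\chi_{j,\sigma}\in W^\perp$ of the dual basis have norms equal to the reciprocals of these distances. With $\psi_j=\chi_{j,+1}-\chi_{j,-1}$,
$$\psi_j\perp W,\qquad\|\psi_j\|_{L^2(p)}\le2/\tau,\qquad\langle\psi_i,G(\cdot,y_{j,\sigma})\rangle_p=\sigma\,\mathbf 1\{i=j\}.\tag{4}$$

**Step II: Encoding an inner product.** For $a\in\{\pm1\}^n$, let $f_a=\frac{\tau}{4\sqrt n}\sum_ja_j\psi_j$. Call $a$ *admissible* if $\|f_a\|_{L^2(p)}\le2$. For uniform $a$ we have $\mathbb E\|f_a\|^2\le1/4$, so $a$ is admissible with probability at least $15/16$.

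For admissible $a$, the positive and negative parts of the signed measure $f_ap$ have equal mass, at most $1$. Complete each to a probability measure with an atom at $0$. This gives laws $u_a^+$ and $u_a^-$ with difference $f_ap$. For other $a$, set both to $\delta_0$.

For $b\in\{\pm1\}^n$, let $q_b$ be the mixture in Eqn. (3) with $\xi=\frac1n\sum_j\delta_{y_{j,b_j}}$. The instance $I(a,b)$ is given by the triple
$$\big((1-\eta)p_1+\eta u_a^+,\quad(1-\eta)p_2+\eta u_a^-,\quad(1-\eta)q+\eta q_b\big).$$
Player 1's laws depend only on $a$, and player 2's only on $b$. For admissible $a$, Eqn. (4) and $q(h)=q_b(h)=0$ give
$$\Gamma(a,b)=\frac{\eta^2\theta\tau}{4n^{3/2}}\,\langle a,b\rangle .$$
Thus $I(a,b)\in\mathcal T^\circ$ when $\langle a,b\rangle=0$.

Let $v$ be the largest multiple of 4 not exceeding $c_0\sqrt n$, so that $v\ge c_0\sqrt n/2$. Since $\tau\ge2n\varepsilon$, there is a constant $c_1>0$ such that
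$$\min\{|\Gamma(a,b)|,\Delta_0\}\ge c_1\varepsilon\quad\text{whenever $a$ is admissible and }\langle a,b\rangle=\pm v.\tag{5}$$

**Step III: Runs form rectangles.** Generate each utility by applying its quantile function to an independent uniform variable. Let $\omega$ collect these variables and all of the algorithm's randomness. For fixed $\omega$, the run is determined by $(a,b)$. Its *transcript* lists the loud steps together with the full action vector at each of them.

Fix $\omega$ and a transcript. Player 2 can be simulated from $b$ alone: she has no collision at quiet steps, and the transcript gives her collisions at loud steps. The other players can be simulated jointly from $a$ alone, since at quiet steps they can collide only with each other.

By induction on time, $(a,b)$ produces the transcript exactly when both simulations agree with it. Agreement means that the recorded actions are played at loud steps. At quiet steps it means that player 2 pulls arm 3 in the first simulation, and that nobody pulls arm 3 in the second. So the pairs producing the transcript form a rectangle. Within it, player 1's actions depend only on $a$.

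Let $N_0=\lfloor n/(2\log_2(TK^M+1))\rfloor$. At most $(TK^M+1)^{N_0}\le2^{n/2}$ transcripts have at most $N_0$ loud steps.

Consider the event that $a$ is admissible and there are at most $N_0$ loud steps. Split it into $E_1$, where player 1 pulls arm 1 more than $T/2$ times, and $E_2$, where she does not. For each $\omega$, both are disjoint unions of at most $2^{n/2}$ rectangles.

**Step IV: The alternative.** Suppose some admissible pair with $\langle a,b\rangle=0$ has $R(T)\ge\Delta_0(N_0+1)/16$. Then (a) holds, by (F1) and because $N_0+1=\Omega(D(\mathcal F,\varepsilon)/\ln T)$.

Otherwise, by (F2) and Markov's inequality, each such pair has more than $N_0$ loud steps with probability at most $1/16$. Under $\mu_0$ the vector $a$ is uniform. Averaging also over $\omega$, we get $\mu_0(E_1)+\mu_0(E_2)\ge7/8$.

If $\mu_0(E_1)\ge7/16$, then Lemma 4 gives $\mu_{-v}(E_1)\ge1/4$. Some admissible pair with inner product $-v$ therefore has $\mathbb P_\omega(E_1)\ge1/4$. By (F3) and Eqn. (5), its regret is at least $c_1\varepsilon T/8$. By (F1), it has $\Delta_{\min}\ge c_1\varepsilon$. If instead $\mu_0(E_2)\ge7/16$, the same argument applies with $+v$. In both cases (b) holds. ∎

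## Appendix C Proof for Theorem 3

**Part 1.** Among the finitely many dominating line families, take $\mathcal F$ with the largest $D(\mathcal F,T^{-1/2})$. Let $c$ be its constant in Theorem 2, and put $\lambda=2\sqrt A/c$ and $\varepsilon=\lambda T^{-1/2}$. By Eqn. (1),
$$D(\mathcal F,\varepsilon)\ge D(\mathcal F,T^{-1/2})/(2\lambda).$$

If $D(\mathcal F,\varepsilon)\le1/c$, the claim follows from $A\ge1$. Otherwise Theorem 2 applies. Case (a) gives $A/\Delta_0+F\ge cD(\mathcal F,\varepsilon)/\ln T$, which implies the claim. Case (b) gives
$$F\ge c\varepsilon T-\frac A{c\varepsilon}\ge\sqrt T\ge D_g(T^{-1/2}),$$
where the last inequality uses $w_1\le1/2$.

**Part 2.** Write $\gamma=\gamma(g)$. One of the dominating line families $\mathcal F$ has $\limsup\ln D(\mathcal F,T^{-1/2})/\ln T=\gamma$. Let $\mathcal T$ be the closure of its set $\mathcal T^\circ$ in total variation. This is a nonempty complete metric space of tied instances, all with $\Delta_{\min}\ge\Delta_0$. For each fixed $T$, the regret is continuous on $\mathcal T$, as one sees by coupling the utilities.

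For an integer $N$ and a rational $\delta\in(0,\gamma/3)$, consider the closed set
$$\mathcal C_{N,\delta}=\{I\in\mathcal T:\ R(T)\le T^{\gamma-3\delta}\text{ on $I$ for all }T\ge N\}.$$
We show that it has empty interior. Any nonempty open subset of $\mathcal T$ contains a closed $\eta$-ball around a point of $\mathcal T^\circ$. Apply Theorem 4 at that point with $\varepsilon=T^{-1/2+\delta}$.

For arbitrarily large $T$ we have $D(\mathcal F,T^{-1/2})\ge T^{\gamma-\delta}$, and then $D(\mathcal F,\varepsilon)\ge T^{\gamma-2\delta}/2$. The worst-case guarantee excludes (b) for large $T$. So the ball contains an instance with
$$R(T)\ge\frac{cT^{\gamma-2\delta}}{2\ln T}>T^{\gamma-3\delta}\quad\text{for some }T\ge N.$$

By the Baire category theorem, some instance of $\mathcal T$ lies in none of the countably many sets $\mathcal C_{N,\delta}$. That instance has the required property. ∎

## Appendix D Proof for Proposition 1

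It suffices to estimate the widths. The last column of Table 1 then follows from Theorems 1 and 3.

**Additive and sum-rate rewards.** For additive $g$, each $\mathcal F_m$ lies in the span of the constants and one function. For the sum rate, the Taylor expansion of $x\mapsto\ln(1+y+x)$ at $x=1/2$ gives $w_d=O(3^{-d})$, uniformly in $y\ge0$.

**A test for large width.** For $j\ge1$, let $p$ be uniform on the multiples of $2^{-j-1}$ in $[0,1]$. Let $l_i$, $c_i$ and $r_i$ be the left end, center and right end of the $i$-th dyadic interval of length $2^{-j}$. Define
$$(\mathcal L_jf)_i=2^{-j/2}\Big(f(c_i)-\frac{f(l_i)+f(r_i)}2\Big),\qquad i\in[2^j].$$
Then $\|\mathcal L_jf\|_2^2\le6\|f\|^2_{L^2(p)}$.

Suppose $\mathcal L_j$ maps $2^j$ members of $\mathcal F$ to orthogonal vectors of norm $\kappa$. Their squared distances to any subspace of dimension at most $2^{j-1}$ average at least $\kappa^2/2$. Hence
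$$w_{2^{j-1}}(\mathcal F)\ge\kappa/\sqrt{12}.\tag{6}$$

**Minimal reward.** Here $\mathcal F_m=\{\min(\cdot,y):y\in[0,1]\}$. This is a line family, with the remaining outcomes fixed at $1$. The vector $\mathcal L_j\min(\cdot,c_i)$ is $2^{-3j/2}/4$ times the $i$-th unit vector, so Eqn. (6) gives $w_d=\Omega(d^{-3/2})$.

Conversely, fix any $p$ and an integer $n\ge1$. Take as knots the multiples of $1/n$ and the $n$-quantiles of $p$, at most $2n$ points in all. Each open interval between consecutive knots has length and mass at most $1/n$. The piecewise linear interpolant of $\min(\cdot,y)$ is exact outside one such interval, and errs by at most $1/(4n)$ inside it. Thus $w_{2n}\le n^{-3/2}/4$. Together these give $w_d=\Theta(d^{-3/2})$, so $D_g=\Theta(\varepsilon^{-2/5})$ and $\bar D_g=\Theta(\varepsilon^{-1/2})$.

**Top-$L$ and capped sum.** Every member of $\mathcal F_m$ is an affine function plus a fixed nonzero multiple of some $\min(\cdot,y)$. All $y\in[0,1]$ occur within one line family. To obtain it, fix $L-1$ (respectively $C-1$) of the remaining outcomes at $1$ and the rest at $0$. Both arguments above are unaffected by affine terms.

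**The rewards $g_\beta$.** Let $\varphi_{j,i}$ be the hat function of height $1$ on $[l_i,r_i]$ at level $j\ge0$. Let $H^{(j)}$ be the symmetric Hadamard matrix of order $2^j$. Put
$$u(x,y)=\sum_{j\ge0}2^{-j\beta}\sum_{i,i'}H^{(j)}_{ii'}\,\varphi_{j,i}(x)\,\varphi_{j,i'}(y),\qquad C_\beta=\sum_{j\ge0}2^{j+1-j\beta}.$$
At any point, at most one term per level is nonzero. So $u$ is $C_\beta$-Lipschitz in each variable, and it vanishes on the boundary of the square. Hence $g_\beta=(x+y+u/C_\beta)/2$ is monotone and Lipschitz, with values in $[0,1]$.

The affine functions and the hats of levels below $j$ span a space of dimension $2^j+1$. This space approximates every $g_\beta(\cdot,y)$ uniformly to within $O(2^{-j\beta})$.

On the other hand, $\mathcal L_j$ annihilates affine functions and the hats of all levels other than $j$. It therefore maps the functions $g_\beta(\cdot,c_{i'})$ to multiples of the columns of $H^{(j)}$, each of norm $2^{-j\beta}/(2C_\beta)$. By Eqn. (6), $w_d=\Theta(d^{-\beta})$, and so $D_{g_\beta}(\varepsilon)=\Theta(\varepsilon^{-1/(\beta+1)})$. ∎
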